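# Only Finitely Many Nontrivial Perfect Multiple-Error-Correcting Codes Exist in Each Coordinate-Additive Metric with a Letter of Weight One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite abelian group with an integer-valued weight function that takes the value 1. This paper proves that the induced coordinate-additive metric admits, over all lengths together, only finitely many perfect codes with radius at least two and at least three codewords. The codes need not be linear. The same holds for the Cartesian powers of any fixed distance-regular graph. The proof combines entropy bounds on ball sizes with a saddle-point analysis of their generating functions and of the Galois conjugates of these functions.

## 1 Introduction

A code is perfect if it attains the sphere-packing bound. In the Hamming metric over finite fields, Tietäväinen [19] and Zinoviev and Leontiev [22] showed that a nontrivial perfect code of radius at least two has the parameters of a Golay code. Nonexistence theorems for other alphabet sizes followed [2, 4, 6].

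The Hamming metric is one of many coordinate-additive metrics, and each of them has a sphere-packing bound. Loeliger [13] bounded the size of a ball in any such metric by the entropy of a Boltzmann distribution. Beeloo-Sauerbier Couvée, Jerkovits and Bariffi [5] gave upper and lower entropy bounds for spheres, and related the upper bound to a saddle point of the weight generating function. The size of the sphere-packing bound is therefore understood by one method for the whole class.

The question of when the bound is attained has mostly been studied one metric at a time. There are results for the Lee metric [3, 7, 10, 12], the sum-rank metric [1, 8] and the Niederreiter–Rosenbloom–Tsfasman (NRT) metric [11], as well as a criterion for association schemes [17]. The classical argument does not transfer. In the Hamming metric, a perfect code forces every root of a univariate polynomial, the Lloyd polynomial, to be an integer. In general one obtains only some lattice points on a hypersurface.

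In this paper we prove that every coordinate-additive metric over a fixed finite abelian group, with integer weights and a letter of weight one, has only finitely many nontrivial perfect codes of radius at least two. Here *nontrivial* means having at least three codewords. We show that a perfect code of length $\ell$ and large radius $t$ puts a lattice point of the hypersurface in every ball of radius about $\sqrt{\ell/t}$ in a large region. A saddle-point analysis splits the hypersurface into nearly parallel sheets. Some of the lattice points must then share a sheet in several Galois conjugates at once. This forces an exact linear relation among them, which the shape of the sheets forbids unless the alphabet has the eigenvalues of a Hamming space.

Section 2 introduces the setting and states the main theorem. In Section 3 we bound the radius by $O(\sqrt\ell)$. Section 4 studies the zeros of the Lloyd function, and Section 5 excludes large radii. We compare the theorem with existing results in Section 6 and conclude in Section 7.

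## 2 Preliminaries

Throughout, $\mathbb N$ includes $0$, logarithms are natural, and $[z^k]F$ is the coefficient of $z^k$ in $F$. Real vectors carry the Euclidean norm $|\cdot|$, and linear forms carry the dual norm $\|\cdot\|$.

### 2.1 Coordinate-Additive Metrics

Let $\mathcal A$ be a finite set. Let $d:\mathcal A\times\mathcal A\to\mathbb N$ be symmetric and vanish exactly on the diagonal. The triangle inequality will not be needed. The **distance matrix** $D_k$ has entry $1$ at $(a,b)$ if $d(a,b)=k$, and entry $0$ otherwise.

**Definition 1.** The alphabet $(\mathcal A,d)$ is **admissible** if

1. the real algebra generated by the $D_k$ is commutative, and each matrix in it has constant diagonal;
2. $d$ takes the value $1$.

**Example 1.** Condition 1 holds for $d(a,b)=\operatorname{wt}(a-b)$, where $\operatorname{wt}$ is any weight function on a finite abelian group. Indeed, the matrices whose entries depend only on $a-b$ form a commutative algebra. Every distance-regular graph with at least two vertices is also admissible, since its distance matrices span its Bose–Mesner algebra.

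We extend $d$ to $\mathcal A^\ell$ by $d(x,y)=\sum_i d(x_i,y_i)$. A code $\mathcal C\subseteq\mathcal A^\ell$ is **perfect of radius** $t\in\mathbb N$ if the balls of radius $t$ about its words partition $\mathcal A^\ell$.

**Theorem 1.** *Let $(\mathcal A,d)$ be admissible. There are only finitely many pairs $(\ell,t)$ with $t\ge2$ for which $\mathcal A^\ell$ contains a perfect code of radius $t$ with at least three codewords.*

Hamming codes show that $t\geq2$ is necessary, and binary repetition codes show that three codewords are necessary. Condition 2 cannot simply be omitted, because doubling the Hamming weight gives the Hamming codes radius two. The set of exceptions must depend on the alphabet, because perfect Lee codes of length two exist over $\mathbb Z/(2t^2+2t+1)\mathbb Z$ for every $t$ [10].

From now on an admissible alphabet is fixed, and all constants may depend on it.

### 2.2 Sizes of Balls

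The number $A_k$ of letters at distance $k$ from a given letter is the diagonal entry of $D_k^2$, so it does not depend on the letter. Let $\mu$ be the largest distance and $\overline w=|\mathcal A|^{-1}\sum_k kA_k$ the average distance. Put $F_0(z)=\sum_kA_kz^k$, and let $V_t=V_t(\ell)$ be the size of a ball of radius $t$ in $\mathcal A^\ell$. A perfect code satisfies
$$|\mathcal C|\,V_t=|\mathcal A|^\ell. \tag{1}$$

The entropy bounds of [13] and [5, Section 3] depend only on the numbers $A_k$. If $t/\ell\to\rho\in(0,\overline w)$, they give
$$\frac1\ell\log V_t\to H_\rho:=\min_{y>0}\log\frac{F_0(y)}{y^\rho}. \tag{2}$$
The minimum is attained at some $y<1$, so $H_\rho$ is strictly increasing on $(0,\overline w)$.

A fixed radius can be handled by (1) alone.

**Proposition 2.** *For each $t\ge2$, perfect codes of radius $t$ exist for only finitely many $\ell$.*

*Proof.* Group the words of a ball by the positions in which they differ from its centre. This shows that $V_t(\ell)$ is a polynomial in $\ell$ with rational coefficients, constant term $1$ and leading term $A_1^t\ell^t/t!$.

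If it had only one distinct root, it would equal $(1+c\ell)^t$ with $c$ rational. Then $t!$ would be a $t$-th power. This is impossible, since the exponent of $2$ in $t!$ lies strictly between $0$ and $t$.

Siegel [18] proved that if an integer polynomial has at least two distinct roots, then the greatest prime factor of its value at $\ell$ tends to infinity with $\ell$. By (1), every prime factor of $V_t(\ell)$ divides $|\mathcal A|$, so $\ell$ is bounded. ∎

### 2.3 Ordinary Generating Functions

Let $X$ index the joint eigenspaces of the $D_k$. For $\chi\in X$, let $\lambda_k(\chi)$ be the eigenvalue of $D_k$ and $E_\chi$ the orthogonal projection onto the eigenspace. This projection lies in the algebra of Definition 1, so it has constant diagonal $p_\chi=\operatorname{rk}(E_\chi)/|\mathcal A|$. Thus $p$ is a positive probability vector. Put
$$F_\chi(z)=\sum_k\lambda_k(\chi)z^k .$$

The matrix $\sum_kD_k$ is the all-one matrix. Hence the constant vectors form one joint eigenspace, which we call $\chi=0$, and $F_\chi(1)=0$ for $\chi\ne0$. The diagonal entries of the products $D_jD_k$ give
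$$\sum_\chi p_\chi\lambda_k(\chi)F_\chi(z)=A_kz^k\qquad(k\ge0). \tag{3}$$

The **type** of $\boldsymbol\chi\in X^\ell$ is the vector $n\in\mathbb N^X$ that counts its entries. The matrix of the relation $d(x,y)\le t$ acts on the image of $E_{\boldsymbol\chi}=E_{\chi_1}\otimes\dots\otimes E_{\chi_\ell}$ as multiplication by the **Lloyd function**
$$L(n)=[z^t]\,\frac1{1-z}\prod_\chi F_\chi(z)^{n_\chi}.$$
By a **zero** we always mean a type $n$ with $L(n)=0$. The following lemma is a form of standard facts due to Delsarte [9].

**Lemma 3.** *Let $\mathcal C$ be perfect of radius $t$, and define the probability distribution $\nu(\boldsymbol\chi)=|E_{\boldsymbol\chi}1_{\mathcal C}|^2/|\mathcal C|$ on $X^\ell$.*

1. *Under $\nu$, any set of at most $t/\mu$ coordinates is independent, and each of these coordinates has distribution $p$.*
2. *If $\nu(\boldsymbol\chi)>0$ and $\boldsymbol\chi\ne(0,\dots,0)$, then the type of $\boldsymbol\chi$ is a zero.*

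*Proof.* The probability of prescribed entries $\chi_i$ for $i\in I$ is
$$|\mathcal C|^{-1}\Big\langle1_{\mathcal C},\Big(\bigotimes_{i\in I}E_{\chi_i}\otimes\mathrm{Id}\Big)1_{\mathcal C}\Big\rangle .$$
If $|I|\le t/\mu$, distinct codewords cannot agree outside $I$. Only diagonal entries then contribute, and the probability is $\prod_{i\in I}p_{\chi_i}$.

The matrix of the relation $d\le t$ maps $1_{\mathcal C}$ to the all-one vector. Applying $E_{\boldsymbol\chi}$ proves the second claim. ∎

For $m\in\mathbb R^X$ and $z$ near $0$, define
$$f_m(z)=\sum_\chi m_\chi\log F_\chi(z)=\sum_{k\ge1}b_k(m)z^k,\qquad u(m)=b_1(m)=\sum_\chi m_\chi\lambda_1(\chi).$$
By (3), the functions $\lambda_1$ and $\lambda_2$ have mean $0$ under $p$, and $\lambda_1$ has variance $A_1>0$. Therefore
$$f_p(z)=-\tfrac12A_1z^2+O(z^3). \tag{4}$$
Let $W=\{m:\sum_\chi m_\chi=0\}$ and $\mathcal V=\{f_m:m\in W\}$. Since $\lambda_1$ is not constant, we may fix $v\in W$ with $u(v)=1$.

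The eigenvalues are algebraic integers. They generate a real Galois extension of $\mathbb Q$, whose group we call $\Gamma$. Conjugating a joint eigenspace by $\sigma\in\Gamma$ gives a joint eigenspace $\sigma\chi$ of the same dimension. So $\Gamma$ permutes the coordinates of $\mathbb R^X$ and fixes $p$. For types $n$ and integer vectors $m$ we have
$$L(\sigma n)=\sigma(L(n)),\qquad u(\sigma m)=\sigma(u(m)).$$
In particular, $\Gamma$ permutes the zeros. Define the $\Gamma$-invariant subspace
$$W_0=\{m\in W: u(\sigma m)=0\text{ for all }\sigma\in\Gamma\}.$$

**Lemma 4.** *If $m\in W$ is an integer vector and $|u(\sigma m)|<1$ for all $\sigma\in\Gamma$, then $m\in W_0$.*

*Proof.* The norm of the algebraic integer $u(m)$ is an integer of absolute value less than $1$. Hence $u(m)$ and all its conjugates vanish. ∎

## 3 An Information-Theoretic Bound on the Radius

In this section we adapt the counting argument of Johnson and Elias. For the Lee metric, a bound of the same order is due to Lepistö [12].

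**Proposition 5.** *For all sufficiently large $\ell$, a perfect code in $\mathcal A^\ell$ with at least three words has radius $t<2\mu\sqrt{|\mathcal A|\ell}$.*

*Proof.* Otherwise there is a sequence of such codes with $\ell\to\infty$, $t^2\ge4\mu^2|\mathcal A|\ell$ and $t/\ell\to\rho$.

We first show that $\rho<\overline w$. For letters $a,b$, let $g(a,b)=\min_y(d(y,a)+d(y,b))$. Averaging over $y$ gives $g(a,b)\le2\overline w$, with equality only if $d(\cdot,b)=2\overline w-d(\cdot,a)$. If equality holds for both $(a,b)$ and $(a,b')$, then $b=b'$ and $g(b,b')=0$. Thus among any three letters, some pair has $g<2\overline w$.

Consequently, there is a constant $\kappa>0$ such that two codewords $c,c'$ satisfy $\sum_i g(c_i,c_i')\le2(\overline w-\kappa)\ell$. Since $D_jD_k=D_kD_j$, a minimizing letter $y$ can be replaced by one whose two distances are interchanged. Choose these letters one coordinate at a time, keeping the two running totals within $\mu$ of each other. The resulting word is within $(\overline w-\kappa)\ell+\mu$ of both $c$ and $c'$. Their balls are disjoint, so $\rho<\overline w$.

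Next we claim that, for integers $s\ge1$,
$$\frac{V_{t+s}}{V_t}\le1+\frac{2\mu|\mathcal A|\ell}{t}\qquad\text{if }t^2\ge2s\mu^2|\mathcal A|\ell. \tag{5}$$
Fix a word $y$, and let $M$ be the number of codewords whose distance from $y$ lies in $(t,t+s]$. For each such codeword $c$, choose $k=\lceil t/\mu\rceil$ pairs $(i,c_i)$ with $c_i\ne y_i$. Two codewords share fewer than $s$ pairs, since otherwise changing $y$ in $s$ shared positions would give a word in both balls. The Cauchy–Schwarz inequality gives
$$\frac{(Mk)^2}{|\mathcal A|\ell}\le Mk+M^2s,$$
and hence $M\le2|\mathcal A|\ell/k$. By (1), the average of $M+1$ over $y$ is $V_{t+s}/V_t$. This proves (5).

If $\rho>0$, take $s=\lfloor\varepsilon\ell\rfloor$ with $\varepsilon>0$ small. By (2), the left side of (5) grows exponentially, while the right side is bounded.

If $\rho=0$, take $s=2$. A word in a ball of radius $r$ agrees with the centre in at least $\ell-r$ positions. Changing one of them to a letter at distance $1$ and counting preimages gives $V_{r+1}\ge V_r(\ell-r)/(r+1)$. The left side of (5) is therefore at least $(1-o(1))(\ell/t)^2$, which is again a contradiction. ∎

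## 4 Zeros of the Lloyd Function

In this section and the next, we suppose that Theorem 1 is false. By Propositions 2 and 5, there is then a sequence of perfect codes with $t\to\infty$ and $t=O(\sqrt\ell)$. All limits are taken along this sequence, and we pass to subsequences freely. Put
$$h=\sqrt{\frac{t}{A_1\ell}},$$
so that $h\to0$ and $1/h=o(\sqrt\ell)$.

### 4.1 Density of the Zeros

We locate zeros by testing $\nu$ against the square of a function of low degree. In one variable, this idea underlies bounds on the covering radius in terms of the dual distance [15, 20].

**Proposition 6.** *There are constants $c,R>0$ such that, for all sufficiently late members of the sequence, every $n^*\in\ell p+W$ with $|n^*-\ell p|\le ct/h$ lies within distance $R/h$ of a zero.*

*Proof.* The constant $c$ is chosen below. It suffices to treat one arbitrary $n^*$ for each member of the sequence. After moving it by $O(1)$, we may assume that $n^*$ is a type with $|n^*-\ell p|\le2ct/h$. Then $p^*=n^*/\ell$ satisfies $|p^*-p|\le2cA_1h$.

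Fix a nonzero real Schwartz function $\psi(y)=\int\widehat\psi(\omega)e^{\mathrm i\omega\cdot y}\,d\omega$ on $W$, with $\widehat\psi$ supported in $|\omega|\le c$. For $\boldsymbol\chi\in X^\ell$ of type $n$, put
$$Y=h(n-n^*),\qquad G=\psi(Y)\prod_{j=1}^\ell\sqrt{p^*_{\chi_j}/p_{\chi_j}} .$$
The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ refer to the product distribution $p^{\otimes\ell}$.

*Localization.* Let $M(n)$ be the multinomial distribution with parameters $\ell$ and $p^*$. Then $\|G\|_2^2=\sum_nM(n)\psi(h(n-n^*))^2$. The ratio
$$\frac{M(n)}{M(n^*)}=\prod_\chi\frac{n_\chi^*!}{n_\chi!}\,(n^*_\chi)^{n_\chi-n^*_\chi}$$
is at most $1$, and it tends to $1$ uniformly for $|n-n^*|=O(1/h)$. Stirling's formula gives $M(n^*)\asymp\ell^{-\dim W/2}$. Convergence of Riemann sums now yields
$$\|G\|_2^2\asymp t^{-\dim W/2},\qquad \frac{\||Y|G\|_2}{\|G\|_2}\to R_0:=\left(\frac{\int|y|^2\psi^2}{\int\psi^2}\right)^{1/2}. \tag{6}$$

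*Truncation.* We have
$$G=\int\widehat\psi(\omega)e^{-\mathrm ih\omega\cdot n^*}\prod_jg_\omega(\chi_j)\,d\omega,\qquad g_\omega(\chi)=\sqrt{p^*_\chi/p_\chi}\;e^{\mathrm ih\omega_\chi}.$$
Here $\|g_\omega\|_2=1$ and $|g_\omega-1|\le K_1ch$, with $K_1$ independent of $c$. So the mean of $g_\omega$ has modulus at most $1$, and its variance is at most $(K_1ch)^2$.

Let $G=\sum_kG_k$ be the orthogonal (Hoeffding) decomposition by degree. Thus $G_k$ is a sum of functions of $k$ coordinates, each of mean zero in every one of its variables. Splitting every factor $g_\omega$ into its mean and a remainder gives, for $k\ge1$,
$$\|G_k\|_2\le\|\widehat\psi\|_1\binom\ell k^{1/2}(K_1ch)^k\le\|\widehat\psi\|_1\Big(K_1c\sqrt{3t/k}\Big)^k .$$
The hypercontractive inequality [16, Theorem 10.21] gives $\|G_k\|_4\le K_2^k\|G_k\|_2$, with $K_2$ depending only on $p$.

Choose $c$ with $3\sqrt\mu K_1K_2c\le1/2$. Put $r=\lfloor t/(2\mu)\rfloor-1$ and $P=\sum_{k\le r}G_k$. Eventually every $k>r$ satisfies $t/k\le3\mu$, so $\|G-P\|_4=O(2^{-r})$. Moreover $\||Y|\|_4=O(t)$. By (6) and Hölder's inequality,
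$$\||Y|P\|_2/\|P\|_2\to R_0 .$$

*Transfer to the code.* The function $(|Y|^2-4R_0^2)P^2$ therefore eventually has negative mean under $p^{\otimes\ell}$. It is a sum of functions of at most $2r+2\le t/\mu$ coordinates. By Lemma 3, it has the same mean under $\nu$. Hence some $\boldsymbol\chi$ in the support of $\nu$ has $|Y|<2R_0$. Its type is $\ell p+o(\ell)$, so $\boldsymbol\chi\neq(0,\dots,0)$, and this type is a zero. We may take $R=3R_0$. ∎

### 4.2 A Phase Function via Saddle Points

The entropy bound comes from a positive real saddle point. Near the type $\ell p$, the relevant saddle points form a complex conjugate pair, and $L$ oscillates. We need a phase that detects its zeros exactly.

Let $\mathcal H$ be the Banach space of bounded holomorphic functions on $|\zeta|<2$, with the supremum norm. For $x\in\mathbb R$, put $\gamma_x(\zeta)=x\zeta-\zeta^2/2$. Primes on functionals denote Fréchet derivatives.

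**Lemma 7.** *Within the functions of $\mathcal H$ with real coefficients, there is an open ball $\Omega$ about $\gamma_0$ carrying smooth real functionals $\Phi$ and $\Phi_t$, for large $t$, with the following properties.*

1. *$[\zeta^t]e^{t\varphi}=0$ if and only if $t\Phi_t(\varphi)\in\pi\mathbb Z$.*
2. *The derivatives $\Phi_t'$ and $\Phi_t''$ are uniformly bounded on $\Omega$ and converge uniformly to $\Phi'$ and $\Phi''$.*
3. *If $\gamma_x\in\Omega$ and $x=2\cos\theta$ with $0<\theta<\pi$, then*
$$\Phi'(\gamma_x)[\zeta^k]=\sin k\theta,\qquad \Phi''(\gamma_x)[\zeta,\zeta^k]=-\frac{k\cos k\theta}{2\sin\theta}.$$

*Proof.* Let $\varphi$ range over a small complex ball about $\gamma_0$. By the implicit function theorem, the equation $s\varphi'(s)=1$ has a unique solution $s$ near $\mathrm i$, and $s$ depends holomorphically on $\varphi$. Put
$$S(\varphi)=\varphi(s)-\log s,\qquad I_t(\varphi)=\int e^{t\varphi(\zeta)}\zeta^{-t-1}d\zeta,$$
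where the integral runs from $1$ to $-1$ along the upper unit semicircle.

Deform the path to the arc $se^{\mathrm i\tau}$, $|\tau|\le\pi/2$, together with two short segments near $\pm1$. On the segments, $\operatorname{Re}\varphi-\log|\zeta|$ is near $-1/2$, whereas $\operatorname{Re}S$ is near $1/2$. Their contribution is thus exponentially small relative to $e^{tS}$. The arc contributes
$$\mathrm ie^{tS}\int_{-\pi/2}^{\pi/2}e^{tq(\tau)}d\tau,\qquad q(\tau)=\varphi(se^{\mathrm i\tau})-\varphi(s)-\mathrm i\tau .$$

We have $q(0)=q'(0)=0$. For $\varphi=\gamma_0$ we also have $\operatorname{Re}q=-\sin^2\tau$ and $q''(0)=-2$. So on a sufficiently small ball, $\operatorname{Re}q\le-\tau^2/4$, the number $b=-q''(0)/2$ is near $1$, and $q'''$ is bounded. The substitution $\tau=y/\sqrt t$ gives
$$\sqrt t\,I_te^{-tS}\to\mathrm i\sqrt{\pi/b},$$
uniformly in $\varphi$. With the principal logarithm, the functional
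$$S_t=S+t^{-1}\log\big(\sqrt t\,I_te^{-tS}\big)$$
is therefore holomorphic, and $S_t-S=O(1/t)$.

Let $\Omega$ consist of the functions with real coefficients in the ball of half the radius. Put $\Phi=\operatorname{Im}S$ and $\Phi_t=\operatorname{Im}S_t$. Cauchy's estimates give the second property. For $\varphi\in\Omega$ we have $[\zeta^t]e^{t\varphi}=\pi^{-1}\operatorname{Im}I_t$ and $\sqrt t\,I_t=e^{tS_t}$, which gives the first.

Since $s$ is a critical point, $S'(\varphi)[f]=f(s)$. For $\varphi=\gamma_x$ we have $s=e^{\mathrm i\theta}$. This gives the formula for $\Phi'$, and differentiating it with respect to $x$ gives the formula for $\Phi''$. ∎

### 4.3 Labels of Zeros

Write $\tilde f_m(\zeta)=f_m(h\zeta)$. For $n\in\ell p+W$, put
$$\varphi_n(\zeta)=t^{-1}\big(\tilde f_n(\zeta)-\log(1-h\zeta)\big).$$
If $n$ is a type, then $L(n)=h^{-t}[\zeta^t]e^{t\varphi_n}$. If $|n-\ell p|=O(t/h)$, then (4) gives $\varphi_n=\gamma_{hu(n)/t}+O(h)$ in $\mathcal H$.

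We work near the point
$$n^*=\ell p+\varepsilon(t/h)v,$$
where $\varepsilon>0$ is a small constant. Put $x_\sigma=\varepsilon u(\sigma v)=2\cos\theta_\sigma$ and $\theta=\theta_{\mathrm{id}}$, so that $2\cos\theta=\varepsilon$. We always require that $\varepsilon|v|<c$ and that $\gamma_{x_\sigma}\in\Omega$ for all $\sigma\in\Gamma$.

A **window** is a ball in $\ell p+W$ about $n^*$ whose radius is a fixed multiple of $1/h$. Eventually Proposition 6 applies at every point of a window. On a window we also have $\varphi_{\sigma n}\to\gamma_{x_\sigma}$ uniformly. Define the **labels** of a point $n$ of the window by
$$\Psi_\sigma(n)=\frac t\pi\Phi_t(\varphi_{\sigma n})\qquad(\sigma\in\Gamma).$$
Since $\Gamma$ permutes the zeros, *all labels of a zero are integers*.

Write $\Delta_m\Psi(n)=\Psi(n+m)-\Psi(n)$. If all points involved lie in a window, the mean value theorem gives
$$\pi\Delta_m\Psi_\sigma(n)=\Phi_t'(\varphi)[\tilde f_{\sigma m}], \tag{7}$$
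$$\pi\Delta_m\Delta_{m'}\Psi_\sigma(n)=t^{-1}\Phi_t''(\bar\varphi)[\tilde f_{\sigma m},\tilde f_{\sigma m'}], \tag{8}$$
with intermediate points $\varphi,\bar\varphi\to\gamma_{x_\sigma}$. By Lemma 7, the right side of (7) equals
$$(\sin\theta_\sigma+o(1))\,h\,u(\sigma m)+(\sin2\theta_\sigma+o(1))\,h^2b_2(\sigma m)+O(h^3|m|).$$
Here $h|m|=O(1)$ and $\sin2\theta_\sigma/\sin\theta_\sigma=x_\sigma$. We obtain
$$\pi\Delta_m\Psi_\sigma(n)=h\,u(\sigma m)\sin\theta_\sigma+o(1) \tag{9}$$
and
$$\Delta_m\Psi_\sigma(n)=0\quad\Longrightarrow\quad|u(\sigma m)|\le K\varepsilon h|m|+o(1). \tag{10}$$
The constant $K=\|u\|\,|v|\,\|b_2\|$ depends neither on $\varepsilon$ nor on the size of the window.

## 5 Nonexistence for Large Radius

We now show that the sequence of Section 4 cannot exist. There are three cases, depending only on the alphabet.

### 5.1 Pairs of Zeros

**Proposition 8.** *The sequence does not exist if $f_m\ne0$ for some $m\in W_0$.*

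*Proof.* Let $k$ be the least index for which $b_k$ is nonzero on $W_0$. Choose $m_0\in W_0$ with $b_k(m_0)=2R\|b_k\|+1$, and fix an integer $J>(2R\|u\|+3)^{|\Gamma|}$. Then choose $\varepsilon$ so that, in addition to the earlier requirements,
$$K\varepsilon(J|m_0|+2R)<1\qquad\text{and}\qquad\sin k\theta\ne0 .$$

For $1\le j\le J$, Proposition 6 gives a zero $n_j$ within $R/h$ of $n^*+jm_0/h$. Since $u(\sigma m_0)=0$, equation (9) shows that the integer $\Psi_\sigma(n_j)$ is eventually within $R\|u\|+1$ of $\Psi_\sigma(n^*)$. By the choice of $J$, there are $j\neq j'$ such that $n_j$ and $n_{j'}$ have the same label for every $\sigma$.

Their difference $m$ satisfies
$$h|m|\le J|m_0|+2R,\qquad h|b_k(m)|\ge1 .$$
By (10), eventually $|u(\sigma m)|<1$ for every $\sigma$. Lemma 4 gives $m\in W_0$. Hence $b_1(m)=\dots=b_{k-1}(m)=0$, and
$$\frac{\tilde f_m}{h^kb_k(m)}=\zeta^k+O(h).$$
Equation (7) with $\sigma=\mathrm{id}$ now gives $0=\sin k\theta+o(1)$, a contradiction. ∎

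### 5.2 Rectangles of Zeros

**Proposition 9.** *The sequence does not exist if $f_m=0$ for all $m\in W_0$ and $\dim\mathcal V\ge2$.*

*Proof.* Choose $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_r$ so that the forms $u_i(m)=u(\sigma_im)$ on $W$ are a basis of the span of all the forms $u(\sigma m)$. Write $U=(u_1,\dots,u_r)$ and $\Psi_i=\Psi_{\sigma_i}$. The kernel of $U$ is $W_0$. This space is $\Gamma$-invariant, so by hypothesis $f_{\sigma m}$ is a linear function of $U(m)$. Thus, for $m\in W$,
$$\tilde f_{\sigma_im}=h\,u_i(m)\zeta+O(h^2|U(m)|). \tag{11}$$

Since $\dim\mathcal V\ge2$, some $b_k$ is nonzero on $W\cap\ker u$. Let $k\ge2$ be the least such index, and put $\beta(m)=b_k(m-u(m)v)$. For $m\in W$ we then have
$$\tilde f_m=h\,u(m)(\zeta+O(h))+h^k\beta(m)\zeta^k+O(h^{k+1}|m|). \tag{12}$$
The function $\sin k\theta/\sin\theta$ is analytic and not constant. So we may choose $\varepsilon$ such that
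$$k\sin\theta\cos k\theta\ne\cos\theta\sin k\theta. \tag{13}$$

*A rectangle of labels.* Choose $m_1,m_2\in W$ with
$$U(m_1)=(2R\|u\|+1,0,\dots,0),\qquad u(m_2)=0,\qquad\beta(m_2)=2R\|\beta\|+1 .$$
For $1\le a,b\le J$, take a zero $n_{ab}$ within $R/h$ of $n^*+(am_1+bm_2)/h$. By (9), the label $\Psi_1(n_{ab})$ is eventually within $R\|u\|+1$ of a real number independent of $b$. For $i\ge2$, the label $\Psi_i(n_{ab})$ is within the same distance of a real number independent of $a$.

Colour $(a,b)$ by the $r$ differences between its labels and the integer parts of these numbers. The number of colours is bounded independently of $J$. If $J$ is a sufficiently large constant, the pigeonhole principle gives a rectangle whose four corners have the same colour.

Write the corresponding zeros as
$$n,\qquad n+m,\qquad n+m',\qquad n+m+m'+g,$$
where the step $m$ changes $a$ and the step $m'$ changes $b$. These points and $n+m+m'$ lie in a common window. We have $h|u(m)|\ge1$ and $h|\beta(m')|\ge1$. Equality of the colours gives
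$$\Delta_{m'}\Psi_1(n)=0,\qquad\Delta_m\Psi_i(n)=0\quad(i\ge2), \tag{14}$$
and, for every $i$,
$$\Psi_i(n+m+m'+g)=\Psi_i(n+m)+\Psi_i(n+m')-\Psi_i(n). \tag{15}$$

*The rectangle closes up.* By (10) and (14), we have $u_1(m')=O(1)$ and $u_i(m)=O(1)$ for $i\ge2$. So for each $i$, one of $\tilde f_{\sigma_im}$ and $\tilde f_{\sigma_im'}$ is $O(h)$, and the other is $O(1)$. Equations (8) and (15) give
$$\Delta_g\Psi_i(n+m+m')=-\Delta_m\Delta_{m'}\Psi_i(n)=O(h/t). \tag{16}$$
Evaluating the left side by (7) and (11), we find
$$|u_i(g)|=O(1/t)+O(h|U(g)|)\qquad(1\le i\le r).$$
Hence $U(g)\to0$, and so $u(\sigma g)\to0$ for every $\sigma$. The vector $g$ is integral, so eventually $g\in W_0$ by Lemma 4. Then $f_g=0$, and the left side of (16) vanishes for $i=1$. We conclude that
$$\Delta_{m'}\Psi_1(n)=0\qquad\text{and}\qquad\Delta_m\Delta_{m'}\Psi_1(n)=0. \tag{17}$$

*The contradiction.* Since $h|u(m)|\ge1$, we have $\tilde f_m/(hu(m))\to\zeta$. Since $h|\beta(m')|\ge1$, equation (12) gives
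$$\tilde f_{m'}=h\,u(m')(\zeta+O(h))+h^k\beta(m')(\zeta^k+O(h)).$$
Along a subsequence, a scalar multiple of $\tilde f_{m'}$ therefore converges to $\alpha\zeta+\alpha'\zeta^k$ with $(\alpha,\alpha')\ne(0,0)$. Insert (17) into (7) and (8), and pass to the limit using Lemma 7. This yields
$$\alpha\sin\theta+\alpha'\sin k\theta=0,\qquad\alpha\cos\theta+\alpha'k\cos k\theta=0,$$
which contradicts (13). ∎

### 5.3 Alphabets of Hamming Type

In the remaining case $\dim\mathcal V=1$. The next lemma is essentially the finite-support case of Meixner's classification of orthogonal polynomials [14], and we include a direct proof.

**Lemma 10.** *If $\dim\mathcal V=1$, there is an integer $a\ge1$ such that $F_\chi=(1-z)^{j_\chi}(1+az)^{\mu-j_\chi}$ for all $\chi$. The exponents $j_\chi$ are integers, with $j_0=0$ and $1\le j_\chi\le\mu$ for $\chi\ne0$.*

*Proof.* The series $\log F_\chi-f_p$ lies in $\mathcal V$ and has linear coefficient $\lambda_1(\chi)$. So $\log F_\chi=f_p+\lambda_1(\chi)f_v$. The coefficients of $z^2$ show that $\lambda_1^2$ is a linear combination of $\lambda_0,\lambda_1,\lambda_2$. By (3), the polynomial $T=\sum_\chi p_\chi\lambda_1(\chi)^2F_\chi$ then has degree at most $2$.

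Sum the identity $F_\chi'=(f_p'+\lambda_1(\chi)f_v')F_\chi$ over $\chi$, first with weights $p_\chi$ and then with weights $p_\chi\lambda_1(\chi)$. Using (3), we get $f_p'=-A_1zf_v'$ and $A_1=(T-A_1^2z^2)f_v'$. So $1/f_v'$ is a polynomial of degree at most $2$ with constant term $1$, and
$$F_\chi'/F_\chi=(\lambda_1(\chi)-A_1z)f_v' .$$
For $\chi\ne0$, the left side has a pole at $1$. Hence $1/f_v'=(1-z)(1+az)$ for some real $a$.

For $\chi=0$ we obtain $F_0'/F_0=A_1/(1+az)$. Thus $F_0=(1+az)^\mu$ and $a=A_1/\mu$. Since $a^\mu=A_\mu$ is an integer, so is $a$. For general $\chi$, the function $F_\chi'/F_\chi$ has poles only at $1$ and $-1/a$, and it is asymptotic to $\mu/z$ at infinity. This gives the stated form. ∎

We finish with the classical comparison of the roots of the Lloyd polynomial; compare [4, 19, 22]. We use a theorem of Tijdeman [21]: for each integer $Q\geq 2$ there is a constant $C$ such that $b'/b>1+(\log b)^{-C}$ whenever $3<b<b'$ are integers whose prime factors all divide $Q$.

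**Proposition 11.** *The sequence does not exist if $\dim\mathcal V=1$.*

*Proof.* Put $Q=a+1$ and $N=\mu\ell$. Then $|\mathcal A|=F_0(1)=Q^\mu$. By Lemma 10, the eigenvalues of the distance matrices of $\mathcal A^\ell$ depend only on the integer $x=\sum_\chi n_\chi j_\chi$. Moreover $L(n)=\Lambda_t(x)$, where
$$\Lambda_k(x)=[z^k](1-z)^{x-1}(1+az)^{N-x}.$$

Apply the distance matrices for the distances $0,\dots,t$ to $1_{\mathcal C}$. The resulting vectors have nonempty disjoint supports, so they are linearly independent. Hence $x$ takes at least $t+1$ values on the support of $\nu$. By Lemma 3, the polynomial $\Lambda_t$ has $t$ distinct integer roots $x_1,\dots,x_t$ in $[1,N]$.

Its leading term is $(-Qx)^t/t!$, and $\Lambda_t(0)=V_t$. Therefore
$$x_1\cdots x_t=t!\,V_t/Q^t .$$
Let $y_i$ be the largest divisor of $x_i$ coprime to $Q$. By (1), every prime factor of $V_t$ divides $Q$. Hence $y_1\cdots y_t<t!$ once $t\ge Q$, and two of the $y_i$ coincide. The ratio of the corresponding roots is $b'/b$, where $b<b'\le N$ are integers whose prime factors all divide $Q$.

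Differentiating the generating function gives
$$\big(a(N-1)-Q(x-1)\big)\Lambda_k=(k+1)\Lambda_{k+1}+(a-1)k\Lambda_k+a(N-k)\Lambda_{k-1}.$$
So the numbers $a(N-1)-Q(x_i-1)$ are the eigenvalues of a symmetric tridiagonal matrix. Its diagonal entries are $(a-1)k$ and its off-diagonal entries are $\sqrt{ak(N-k)}$, with $k<t$. It follows that $x_i=aN/Q+O(\sqrt{tN})$ for every $i$.

Since $t=O(\sqrt N)$, we get $b'/b=1+O(N^{-1/4})$. In particular $b\to\infty$, and Tijdeman's theorem gives $b'/b>1+(\log N)^{-C}$. This is a contradiction. ∎

*Proof of Theorem 1.* If the theorem were false, the sequence of Section 4 would exist. Since $f_v\neq0$, we have $\dim\mathcal V\ge1$. Hence one of Propositions 8, 9 and 11 applies. ∎

## 6 Comparison with Existing Results

By Example 1, Theorem 1 requires no computation with the eigenvalues of a particular metric. We record some instances.

**Corollary 12.** *In each of the following families, only finitely many perfect codes have radius at least two and at least three codewords:*

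1. *the sum-rank spaces formed by $\ell$ repetitions of a fixed list of block sizes over a fixed finite field;*
2. *the sum-rank spaces of $\ell$ symmetric, or $\ell$ Hermitian, matrices of a fixed size over a fixed finite field;*
3. *the Cartesian powers of a fixed connected Cayley graph of a finite abelian group, including the Lee, Mannheim and restricted-error metrics over a fixed alphabet;*
4. *the NRT spaces of $\ell$ chains of a fixed length over a fixed finite field;*
5. *the Cartesian powers of a fixed distance-regular graph, including the Grassmann graphs of multishot subspace coding.*

For the sum-rank metric, Del Prete, Roccolano and Zullo [8] exclude linear perfect codes under various size and congruence conditions. Abiad, Khramova, Polak and Zullo [1] exclude further families of parameters. Shi, Wang and Solé [17] give a nonexistence criterion for weakly metric association schemes and apply it to ranges of parameters in several metrics. Once an admissible alphabet is fixed, Theorem 1 covers all lengths and all radii $t\ge2$ at once, up to finitely many exceptions, and it includes nonlinear codes.

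For the Lee metric, a recent preprint of Chen, Huang and Luo [7] proves the Golomb–Welch conjecture in $\mathbb Z^\ell$. For $\ell\geq3$ and $t\ge2$, this excludes perfect codes over $\mathbb Z/q\mathbb Z$ whenever $q\ge2t+1$, and in that range it is stronger than Theorem 1. The main case of Theorem 1 lies in the opposite range, where $q$ is fixed and $t$ is large. A perfect code there does not lift to a perfect Lee code in $\mathbb Z^\ell$.

Zumbrägel [23] describes perfect single-error-correcting codes for every restricted weight and asks for other perfect codes in these metrics. By Corollary 12, no fixed restricted weight has an infinite family of nontrivial perfect codes of radius at least two.

## 7 Conclusions

We have shown that, over any fixed admissible alphabet, only finitely many codes with at least three words attain the sphere-packing bound at radius two or more. This includes every coordinate-additive metric on a finite abelian group with integer weights and a letter of weight one. The obstruction at large radius comes from the generating functions that govern the sizes of spheres, evaluated at complex saddle points and in all Galois conjugates.

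We have not computed an explicit bound on the exceptional lengths. The argument also does not cover weight functions whose least nonzero value fails to divide the other values, such as those with weights $2$ and $3$. Whether nontrivial perfect codes have bounded radius in those metrics is left open.
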